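# WEAKENING COLLAPSE COSTS WIDTH: A SHARP THRESHOLD FOR WEIGHT GENERATORS OF MULTILINEAR CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operation that multiplies $q$ zero-centred generated tensors *collapses*: an output of size $s$ needs a latent vector of size $s^{1/q}$. Generating two of the tensors as one improves this exponent, but it widens the operation. We ask how much widening any improvement needs. Our setting is a multilinear chain with state size $k$, interior inputs of size $n$, end inputs of size $nk$, and a target with Gaussian factors. Merging needs width $nk$. Below width $(n/3-2)k$, no Lipschitz weight generator improves the exponent, whatever its base point and latent dimension, even if a sufficiently small fixed relative error is tolerated. At width $(n/3+1)k$ an explicit affine chart does improve it, for $q\ge5$, $n$ even and $k$ divisible by three. For large $n$, a third of the width of merging is therefore necessary and sufficient for weight generators. We also treat analytic generators that output the function directly, with no weights behind it. These cannot improve the exponent below width $(n/4-1)k$. Both lower bounds yield lower bounds on the time needed to fit small targets.

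## 1 INTRODUCTION

An attention head of dimension 32, in a model of width 128, scores tokens with a matrix of rank at most 32. If a zero-centred chart generates the query and the key, the score grows quadratically with the latent vector. If the chart generates their product, the score grows linearly. The second design has no more trainable coordinates than the first, but its score can have rank 128. The faster response has been paid for in width.

Anonymous (2027) call the slow response *collapse*, and show how to read its *functional order* from the computation graph. They lower the order by freezing a factor, merging a product or moving the base point, and they conclude that what is generated is a design variable. Their Theorem 4(a) bounds the output of $q$ zero-base factors by the $q$-th power of the latent norm. It leaves open what a different design could achieve. A hypernetwork, a carefully chosen base point or a little spare width might give the benefit of merging at almost no cost.

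We study this question for multilinear chains. These are linear recurrences whose transition matrices depend linearly on the input, and they include the leading term of an attention head. Functional order alone cannot settle the question, because a single responsive direction is enough to lower it. We measure instead how far the latent must travel to produce a typical target of size $s$. If the distance is $s^{1/j}$, the generator has *degree* $j$. The plain weights have degree $q$, and one merge gives $q-1$.

For chains with state size $k$, interior inputs of size $n$, end inputs of size $nk$ and Gaussian targets, the contributions are:

- **We prove that no Lipschitz weight generator lowers the degree below width $(n/3-2)k$.** The bound covers all charts, base points and frozen factors, and its constants do not depend on the generator.
- **We construct a chart that lowers the degree at width $(n/3+1)k$.** It saves one degree for every five factors, whereas a merge needs width $nk$. The stated width assumes $2\mid n$ and $3\mid k$; other sizes need only rounding.
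- **We prove that dispensing with weights gains little.** No analytic map into chains of width below $(n/4-1)k$ lowers the degree. We do not know whether $1/4$ can be raised to $1/3$ for these maps.
- **We show that merging is asymptotically optimal at very large widths.** Among analytic generators of width $K$, the best degree is $(1+o(1))\,q/(2\log_nK)$ when $n\ge2$ and $k$ are fixed and both $K$ and $q/\log K$ grow.

## 2 RELATED WORK

**Collapse in a given parameterization.** Products of small factors are known to learn slowly (Saxe et al., 2014). Anonymous (2027) assign orders to general generated graphs, and Shirodkar (2026) computes vanishing rates for attention blocks. Xu et al. (2026) show that the parameterization of an attention matrix changes how training leaves an uninformative state. These works analyse particular parameterizations. Our bounds hold simultaneously for all Lipschitz weight generators, or all analytic generators, of a given width.

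**Limits of linearization.** Levin et al. (2025) show that no smooth parameterization preserves first-order stationarity, for all losses, at a point whose tangent cone is not a linear space. They also find second-order failures for the standard multilinear parameterizations of tensors. Wang et al. (2020) prove a width lower bound for tensor decomposition in the lazy regime, and Bai & Lee (2020) study wide networks governed by higher Taylor terms. Lazy training corresponds to degree one. We locate the width at which the degree first falls below $q$, by any amount.

**Low-rank algebra.** Chains are tensor trains (Oseledets, 2011), or noncommutative branching programs (Nisan, 1991). Their minimal representations are unique up to changes of basis (Holtz et al., 2012). For two factors and a linear generator, our question concerns linear spaces of matrices of bounded rank (Flanders, 1962; Eisenbud & Harris, 1988). Raz (2010) asks when a set can be covered by a low-degree polynomial map with few variables. We allow any number of variables and restrict the width of the image instead.

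**Borrowed tools.** Lemma 2 is a quantitative Sard argument in the manner of Yomdin & Comte (2004). Lemma 3 runs the tensor-train sweep of Oseledets (2011), with inner–outer factorization (Lax, 1959; Sz.-Nagy & Foias, 1970) replacing the singular value decomposition. The annihilating inputs in Proposition 1 are the ones behind parent Hamiltonians of matrix product states (Fannes et al., 1992).

## 3 THEORY

We define the degree in Section 3.1, bound it for the two kinds of generator in Sections 3.2 and 3.3, and turn to training in Section 3.4. Appendix A contains the proofs.

### 3.1 FROM FUNCTIONAL ORDER TO DEGREE

A *factor* of shape $(K',n,K)$ is a list $W=(W^1,\dots,W^n)$ of $K'\times K$ matrices. It acts on an input $\xi\in\mathbb R^n$ by $W(\xi)=\sum_w\xi_wW^w$. Factors $W_i$ of shapes $(K_{i-1},n_i,K_i)$, with $K_0=K_q=1$, define the *chain*

$$F(W)(\xi_1,\dots,\xi_q)=W_1(\xi_1)\,W_2(\xi_2)\cdots W_q(\xi_q).\tag{1}$$

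The numbers $K_i$ are its *widths*. "Width $K$" means $K_i=K$ for $0<i<q$, with narrower chains padded by zeros. We identify a chain with its coefficient tensor. Throughout, $\|\cdot\|$ is the Euclidean norm of the entries and $\|\cdot\|_{\rm op}$ is the operator norm.

The *target* is $y=F(X)$, where the factors $X_i$ have shapes $(k_{i-1},n_i,k_i)$ and independent standard Gaussian entries. The *standard chain* has $q\ge2$ and

$$k_1=\dots=k_{q-1}=k,\qquad n_2=\dots=n_{q-1}=n,\qquad n_1=n_q=nk.$$

Every factor then has $nk^2$ entries, and merging any two neighbours raises the width between them to $nk$. The larger end inputs exclude cheap merges at the boundary. When $k$ is a power of $n$, they are what remains of a long chain with equal input sizes after the merges that need no extra width.

**Definition 1 (Generators).** A generator is a map $\phi$ from a neighbourhood of $0\in\mathbb R^d$ to chains of given widths, chosen before the target is drawn. The latent dimension $d$ is arbitrary.

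- It is a *weight generator* if $\phi(z)=F(W(z))$, with $\|W_i(z)-W_i(0)\|\le\|z\|$ for every $i$.
- It is *analytic* if it is defined on the unit ball and extends holomorphically to the complex unit ball, where $\|\phi\|\le1$.

After rescaling, every Lipschitz hypernetwork is a weight generator, and every real-analytic map into chains is an analytic generator. The base point $W(0)$ is unrestricted. Merging is a weight generator too: one factor is frozen and stores the tensor product of the state with its input, and the next factor is generated.

**Definition 2 (Degree).** The degree $\deg\phi$ is the infimum of the $j>0$ with the following property. For a non-null set of targets $y$ there is a constant $C_y$ such that, for all small $s>0$, we have $sy=\phi(z)$ for some $\|z\|\le C_ys^{1/j}$. If there is no such $j$, the degree is infinite.

Rescaling does not change the degree. A homogeneous polynomial generator of degree $j$ has functional order $j-1$ under non-cancellation. It has $\deg\phi=j$ if it reaches a non-null set of targets.

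Our lower bounds are stronger than statements about the degree, since they tolerate error and hold at each radius.

**Definition 3 (Growth bound).** A class of generators obeys the *growth bound with exponent $p$* if, for every $\beta\in(0,1)$, there are $C,\eta>0$, depending only on $\beta$ and the shapes, with the following property. For every generator in the class and every $0<r<1/4$, with probability at least $1-\beta$ over $y$, all $z$ and all $s>0$ satisfy

$$\|z\|\le r\quad\text{and}\quad\|\phi(z)-sy\|\le\eta s\qquad\Longrightarrow\qquad s\le Cr^p.\tag{2}$$

This implies $\deg\phi\ge p$. Indeed, a non-null set as in Definition 2 has a subset of positive outer measure on which $C_y$ and the range of $s$ are uniform. Take $\beta$ below that measure, put $r=C_ys^{1/j}$, and let $s\to0$.

### 3.2 WEIGHT GENERATORS: THE WIDTH AT WHICH THE DEGREE FIRST DROPS

**Theorem 1 (A third is necessary).** For the standard chain, weight generators of width $K<(n/3-2)k$ obey the growth bound with exponent $q$.

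A large output from a small change of weights requires the state to pass, somewhere along the chain, from small directions to large ones. At each such passage the base weights must supply a whole block of a random factor. The proof counts the spare dimensions that this takes on the two sides of the factor. It then shows that adjacent factors cannot use the same spare dimensions.

The next result attains that count to leading order.

**Theorem 2 (A third is sufficient).** For the standard chain with $q\ge5$, $n$ even and $3\mid k$, there is an affine chart with orthonormal rows, of width $(n/3+1)k$, whose degree is at most $q-\lfloor q/5\rfloor$. It reaches every target exactly. For arbitrary $n$ and $k$, width $k+(n+1)\lceil k/3\rceil$ suffices.

A merge removes one factor by absorbing all of it into a neighbour. The construction absorbs part of each of three consecutive factors, and spreads the cost evenly over the four states around them.

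Under the divisibility assumptions and for $q\ge5$, let $K_\star$ be the least width at which some weight generator has degree below $q$. The two theorems give

$$\Big(\frac n3-2\Big)k\ \le\ K_\star\ \le\ \Big(\frac n3+1\Big)k.\tag{3}$$

### 3.3 ANALYTIC GENERATORS: PRODUCING THE FUNCTION WITHOUT ITS WEIGHTS

A generator can respect a width constraint without passing through weights. The skew-symmetric $3\times3$ matrices are the classical example: they form a linear family of rank at most two, but this rank bound is not explained by a common zero block (Eisenbud & Harris, 1988). Theorem 1 does not address such families. They cannot move the threshold far.

**Theorem 3 (All analytic generators).** Let $m_i=\lceil k_i/2\rceil$, and suppose that

$$n_i>\frac{K_{i-1}+k_{i-1}}{m_i}+\frac{K_i+k_i}{m_{i-1}}\qquad(1\le i\le q).\tag{4}$$

Then analytic generators of widths $(K_i)$ obey the growth bound with exponent $q$. For the standard chain, (4) holds whenever $K<(n/4-1)k$.

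The main step is that bounded holomorphic weights always exist along a single complex line in latent space. They may differ from line to line, which is why we obtain $1/4$ here rather than $1/3$.

**Corollary 1 (Instances).**

(a) Under (4), a homogeneous polynomial generator of degree below $q$ reaches only a null set of targets, however many variables it has.

(b) For the standard chain with $n\ge9$ and any $k$, no analytic generator of the original width $k$ has degree below $q$.

(c) Consider the term $(\xi_1^\top W_QW_K^\top\xi_2)(\xi_3^\top W_VW_O\xi_4)$ of an attention head with model width $n$ and head dimension $h$. Every analytic generator of such terms with head dimension $K\le n-h-3$ has degree at least four.

In (c), the displayed term is the multilinear part of the head's output on a query $\xi_1$, keys $\pm\xi_2$ and values $\pm\xi_3$, read along $\xi_4$. It is a chain of widths $(h,1,h)$, and (4) holds for generator widths $(K,1,K)$.

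Far above the threshold, repeated merging is essentially the best design.

**Proposition 1 (Large widths).** Consider the standard chain with $n\ge2$. Let $\ell$ be the least integer with $n^\ell>K^2$, and suppose $\ell\le q$. Analytic generators of width $K$ obey the growth bound with exponent $\lfloor q/\ell\rfloor$. For every integer $m\ge0$, merging attains degree $\lceil q/(2m+1)\rceil$ at width $n^mk$.

### 3.4 WHAT DEGREE IMPLIES FOR TRAINING

**Corollary 2 (Time to fit a small target).** Suppose a class obeys the growth bound with exponent $p$, and fix $\beta\in(0,1)$. There are $c,\eta,s_0>0$, depending only on $\beta$ and the shapes, with the following property. Let $0<s<s_0$, and let $\phi$ be in the class with $\|\phi(0)\|\le s$. With probability at least $1-\beta$, reaching $\|\phi(z)-sy\|\le\eta s$ from $z=0$ takes

(a) at least $cs^{1/p}/\Delta$ steps, for any optimizer whose steps have norm at most $\Delta$;

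(b) time at least $cs^{2/p-2}$, for gradient flow on $\frac12\|\phi(z)-sy\|^2$ when $\phi$ is continuously differentiable.

Part (a) extends the $q$-th power law of Anonymous (2027, Theorem 4(a)), for typical targets, to every generator covered by Theorems 1 and 3. By comparison, gradient flow on the fully merged tensor fits $sy$ in time independent of $s$.

The generator may depend on $s$, so a small random initialization is covered by recentring. To study a change $sy$ to a nonzero initial function, apply the results to $\phi-\phi(0)$. After rescaling, this is a generator of the same kind with at most twice the width.

### 3.5 WHERE THE BOUNDS STOP

*Some condition on the input size is needed.* Take $n=2$, $k$ even, and four consecutive target factors $A,B,C,D$. Split $B=[B_1\ B_2]$ and $C=\binom{C_1}{C_2}$ into halves. The square matrices $[B_1^1\ B_1^2]$ and $\binom{C_2^1}{C_2^2}$ are almost surely invertible. Absorbing them into $A$ and $D$ makes $B_1$ and $C_2$ independent of the target. Then $BC=B_1C_1+B_2C_2$ is linear in the remaining entries, so the degree drops with no widening.

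*Some regularity is needed.* Let $z$ list the plain weights. The map $F(z)/\|z\|^{q-1}$ has degree one at the original width, and it is neither kind of generator. This agrees with the finding of Anonymous (2027) that exact normalization resets the order.

*The resource is width.* A five-factor group in Theorem 2 needs about $4/3$ as many generated entries as one merge, for large $n$. The results concern accurate fitting of multilinear operations. We do not track how $C$ and $\eta$ depend on the shapes, and we make no claim about the accuracy of a full transformer.

## 4 CONCLUSION

For a standard chain with large inputs, a well-chosen chart weakens collapse at a third of the width that merging needs, and no weight generator does so at an asymptotically smaller fraction. Below that width, a new base point or hypernetwork can make the gradient larger, but a typical target of size $s$ remains at distance of order at least $s^{1/q}$. For analytic generators the fraction lies between a quarter and a third, and its exact value remains open.

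## A PROOFS

For matrices $\pi,\iota$ and a factor $W$, write $\pi W\iota$ for the factor $(\pi W^w\iota)_w$. It satisfies $\|\pi W\iota\|\le\|\pi\|_{\rm op}\|W\|\|\iota\|_{\rm op}$. A product of two factors means the list of all pairwise products.

Let $L_i(W)$ be the matrix with rows $W_1^{w_1}\cdots W_i^{w_i}$, and let $R_i(W)$ be the matrix with columns $W_{i+1}^{w_{i+1}}\cdots W_q^{w_q}$. Thus $L_0=R_q=1$ and $L_q(W)=F(W)$. The product $L_i(W)R_i(W)$ is the $i$-th *flattening* of $F(W)$.

### A.1 CUTTING A STATE INTO SMALL AND LARGE DIRECTIONS

**Lemma 1 (Cut).** Let $L$ and $G$ be complex matrices with equally many rows, where $G$ has $k$ columns, and let $\mu,\tau>0$. Let $\Pi$ be the spectral projector of $LL^*$ onto eigenvalues below $\mu^2$. Let $a$ be the number of singular values of $\Pi G$ that are at least $\tau$, and put $b=k-a$. Then there are a matrix $P$ with $a$ orthonormal rows, a matrix $Q$ with $b$ orthonormal columns, and matrices $\Lambda,J$ such that

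$$\Lambda G=P,\qquad\|\Lambda\|_{\rm op}\le1/\tau,\qquad\|\Lambda L\|_{\rm op}\le\|\Pi L\|_{\rm op}/\tau,$$

$$\|LJ-GQ\|\le\sqrt k\,\tau,\qquad\|J\|_{\rm op}\le\|G\|/\mu.$$

*Proof.* Let $U\Sigma P$ be the part of the singular value decomposition of $\Pi G$ with values at least $\tau$. Let the columns of $Q$ be an orthonormal basis of $\ker P$. Put $\Lambda=\Sigma^{-1}U^*$ and $J=L^+(I-\Pi)GQ$. Then $\Lambda=\Lambda\Pi$ and $LJ-GQ=-\Pi GQ$, and each claim follows. □

Both lower bounds use the lemma in the same way. Given $0<\rho\le1/2$, put $\bar k=\max_ik_i$ and

$$\tau_i=\big(\rho/(2\sqrt{\bar k})\big)^i.$$

To *cut state $i$ at $\mu$* is to apply Lemma 1 to $L_i=L_i(W)$ and $G_i=L_i(X)$, with tolerance $\tau_i$. We give the resulting objects the subscript $i$.

Apply $\Lambda_{i-1}$ to the first $i-1$ input indices of $L_iJ_i-G_iQ_i$, and then to those of $L_{i+1}J_{i+1}-G_{i+1}Q_{i+1}$. Whatever thresholds are used, this gives

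$$\|\Lambda_{i-1}L_{i-1}W_iJ_i-P_{i-1}X_iQ_i\|\le\rho/2,\tag{5}$$

$$\|\Lambda_{i-1}L_{i-1}W_iW_{i+1}J_{i+1}-P_{i-1}X_iX_{i+1}Q_{i+1}\|\le\rho/2.\tag{6}$$

Given $\beta$, we fix $D\ge1$ so that, with probability at least $1-\beta/2$,

$$\|X_i\|\le D\ \text{ and }\ \|G_i\|\le D\ \text{ for all }i,\qquad\|y\|\ge1/D.\tag{7}$$

### A.2 A FIXED FACTOR RARELY MATCHES A RANDOM ONE

Let $B$ be a fixed factor of shape $(K',n,K)$, and let $X$ be a real Gaussian factor of shape $(k',n,k)$. Call integers $1\le a\le k'$, $1\le b\le k$, $0\le v\le K'$, $0\le u\le K$ *admissible* if

$$n>\frac{v+k'}b+\frac{u+k}a.\tag{8}$$

Fix $H\ge1$. A *$\rho$-match* with these parameters consists of complex matrices $P,Q,\pi,\iota$ such that $P$ has $a$ orthonormal rows, $Q$ has $b$ orthonormal columns,

$$\|PXQ-\pi B\iota\|\le\rho,$$

and one of the following holds.

- **Type I.** $(v,u)=(K',K)$. The norms of $\pi$ and $\iota$ are unrestricted.
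- **Type II.** $\|\pi\|_{\rm op},\|\iota\|_{\rm op}\le\rho$. The $na\times K$ matrix $U$ obtained by stacking the $\pi B^w$ has at most $u$ singular values above $H$. The $K'\times nb$ matrix $V$ obtained by placing the $B^w\iota$ side by side has at most $v$ singular values above $H$.

**Lemma 2 (Matches are rare).** For admissible parameters, the probability that $\|X\|\le D$ and a $\rho$-match exists is at most $C\rho$. The constant depends only on the shapes, $D$ and $H$, and not on $B$.

*Proof.* We use three standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function is continuously differentiable on an open subset of its domain, outside a null set.
- In a semialgebraic family of functions of one variable, each domain splits into uniformly boundedly many points and intervals on which the function is continuous and monotone.

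Fix a type, and let $S$ be the set of $X$ with $\|X\|\le D$ that have a match. Select $(P,Q,\pi,\iota)$ as a semialgebraic function of $(B,\rho,X)$, and put $E=PXQ-\pi B\iota$. At almost every $X\in S$, differentiating in a real direction $\dot X$ gives

$$P\dot XQ=\dot\pi B\iota+\pi B\dot\iota-\dot PXQ-PX\dot Q+\dot E.\tag{9}$$

The first two terms are rearrangements of $\dot\pi V$ and $U\dot\iota$. Write $V=V_1+V_2$ and $U=U_1+U_2$, where $V_1,U_1$ have ranks at most $v,u$ and $V_2,U_2$ have operator norm at most $H$. In type I, take $V_2=U_2=0$.

As the dotted quantities vary, the terms $\dot\pi V_1$, $U_1\dot\iota$, $\dot PXQ$ and $PX\dot Q$ stay in complex subspaces of dimensions at most $av$, $bu$, $ak'$ and $bk$. By (8), these dimensions sum to less than $nab$. So some unit factor $Z$ of shape $(a,n,b)$ is orthogonal to all four subspaces.

Since $\|P^*ZQ^*\|=1$, some real unit $\dot X$ has $|\langle Z,P\dot XQ\rangle|\ge1/\sqrt2$. For this direction, (9) gives

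$$1/\sqrt2\le H\|\dot\pi\|+H\|\dot\iota\|+\|\dot E\|,$$

with the first two terms absent in type I.

Let $(\zeta_l)$ list the real coordinates of $E$ in type I, and those of $(\pi,\iota,E)$ in type II. We have shown that $\sum_{j,l}|\partial_j\zeta_l|\ge c$ almost everywhere on $S$, where $c>0$ depends only on $H$.

On the other hand, $|\zeta_l|\le\rho$. On each line parallel to a coordinate axis, $\zeta_l$ has at most $N$ monotone pieces, with $N$ independent of the line, $B$ and $\rho$. Fubini's theorem gives

$$\int_S|\partial_j\zeta_l|\le2\rho N(2D)^{k'nk-1}.$$

Hence $S$ has volume at most $C\rho$. The Gaussian density is at most one. □

### A.3 PROOF OF THEOREM 1

Fix the generator and $r$. For $\|z\|\le r$, put $B_i=W_i(0)/r$ and $W_i=W_i(z)/r$, and replace $s$ by $s/r^q$. Then $\|W_i-B_i\|\le1$. We must show that $\|F(W)-sy\|\le\eta s$ forces $s\le C$.

Put $H=D+2$. By Lemma 2 and a finite union bound, there is a $\rho\le1/2$, independent of $B$, such that the following event has probability at least $1-\beta$: (7) holds, and no pair $(X_i,B_i)$ has a type II match with admissible parameters. Work on this event, and set

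$$\Gamma=\max(D,1/\tau_q)/\rho,\qquad\eta=\min\big(\tau_q/2,\ 1/(2D)\big).$$

Then $\|F(W)\|\ge s/(2D)$. It therefore suffices to derive a contradiction from $\|F(W)\|\ge\Gamma^{2qK+2}$.

**Step 1: a common gap.** The matrices $L_1,\dots,L_{q-1}$ have at most $qK$ nonzero singular values in total. So one of the intervals $(\Gamma^{2j},\Gamma^{2j+2})$, $0\le j\le qK$, contains none. Put $\theta=\Gamma^{2j+1}$, and cut every state at $\theta\Gamma$. Define

$$\pi_i=\Lambda_iL_i/\theta,\qquad\iota_i=\theta J_i.$$

Because of the gap, $\|\Pi_iL_i\|_{\rm op}\le\theta/\Gamma$. Lemma 1 then gives $\|\pi_i\|_{\rm op},\|\iota_i\|_{\rm op}\le\rho$.

At the left end, $L_0=G_0=1$, so $a_0=1$. At the right end, $\Pi_qF(W)=0$, so $\|\Pi_qy\|\le\eta<\tau_q$ and $b_q=1$. By (5),

$$\|P_{i-1}X_iQ_i-\pi_{i-1}B_i\iota_i\|\le\rho/2+\rho^2\le\rho.\tag{10}$$

**Step 2: neighbours share the width.** For $0<i<q$, let $U_i$ stack the matrices $\pi_{i-1}W_i^w$, and let $V_i$ place the matrices $W_{i+1}^w\iota_{i+1}$ side by side. Let $u_i$ and $v_i$ count their singular values above $D+1$. We claim that

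$$u_i+v_i\le K.\tag{11}$$

Otherwise the corresponding right singular subspace of $U_i$ and left singular subspace of $V_i$ share a nonzero vector. That vector is $V_i\zeta$ for some $\zeta$ with $\|V_i\zeta\|>(D+1)\|\zeta\|$. Hence $\|U_iV_i\zeta\|>(D+1)^2\|\zeta\|$. But (6) gives $\|U_iV_i\|\le D^2+1$, a contradiction.

**Step 3: each factor needs width.** Set $v_0=u_q=1$. Replacing $W$ by $B$ changes each $U_i$ and $V_i$ by at most $\rho$ in norm. The resulting matrices have at most $u_i$ and $v_i$ singular values above $H$.

So whenever $a_{i-1},b_i\ge1$, (10) is a type II match with parameters $(a,b,v,u)=(a_{i-1},b_i,v_{i-1},u_i)$. These parameters cannot be admissible, so

$$n_i\le\frac{v_{i-1}+k_{i-1}}{b_i}+\frac{u_i+k_i}{a_{i-1}}\qquad\text{whenever }a_{i-1},b_i\ge1.\tag{12}$$

For $i=1$ and $i=q$, the right side is at most $K+k+2$, which is less than $n_i=nk$. Since $a_0=b_q=1$, we conclude that $b_1=0$ and $a_{q-1}=0$. In particular, $b_{q-1}=k$.

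**Step 4: the count.** Put $\kappa=K+2k$, $\bar u_i=u_i+k$ and $\bar v_i=v_i+k$. The hypothesis says that $3\kappa<nk$, and (11) says that $\bar u_i+\bar v_i\le\kappa$. We prove by induction that

$$nb_i\le\kappa+\bar u_i\qquad(1\le i\le q-1).\tag{13}$$

This holds for $i=1$, since $b_1=0$. If it holds for $i-1$, then

$$na_{i-1}=nk-nb_{i-1}>2\kappa-\bar u_{i-1}\ge\kappa+\bar v_{i-1}\ge\bar u_i+\bar v_{i-1}.$$

If it failed for $i$, we would also have $nb_i>\kappa+\bar u_i\ge\bar v_{i-1}+\bar u_i$. Both $a_{i-1}$ and $b_i$ would be positive, and

$$\frac{\bar v_{i-1}}{nb_i}+\frac{\bar u_i}{na_{i-1}}<1,$$

contradicting (12). This proves (13). At $i=q-1$ it gives $nk\le2\kappa$, which contradicts $3\kappa<nk$. □

### A.4 PROOF OF THEOREM 2

Take five consecutive target factors $A,B,C,D,E$, with inputs $\xi_1,\dots,\xi_5$ and incoming row state $h$. The middle three have shape $(k,n,k)$. Put $k'=\lceil k/3\rceil$ and $k''=k-k'$, and split

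$$B=[B_1\ B_2],\qquad C=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix},\qquad D=\binom{D_1}{D_2}.$$

The state between $B$ and $C$ is split into sizes $(k',k'')$. The state between $C$ and $D$ is split into sizes $(k'',k')$. Let $I=\{1,\dots,\lceil n/2\rceil\}$.

The wider chain keeps the following registers. Each is assigned a *level*, and $h$ has level $0$.

| After input | Register | Level |
|---|---|---|
| 1 | $a=hA(\xi_1)$ | 1 |
| 1 | $p_w=hA(\xi_1)B_1^w$, for every $w$ | 1 |
| 2 | $b_1=\sum_w\xi_{2,w}\,p_w$ | 1 |
| 2 | $b_2=aB_2(\xi_2)$ | 2 |
| 2 | $p'_w=aB_2(\xi_2)C_{21}^w$, for $w\in I$ | 2 |
| 3 | $c_1=b_1C_{11}(\xi_3)+\sum_{w\in I}\xi_{3,w}\,p'_w$ | 2 |
| 3 | $r_w=\xi_{3,w}\,b_2$, for $w\notin I$ | 2 |
| 3 | $c_2=b_1C_{12}(\xi_3)+b_2C_{22}(\xi_3)$ | 3 |
| 4 | $e=\big(c_1+\sum_{w\notin I}r_wC_{21}^w\big)D_1(\xi_4)$ | 3 |
| 4 | $r'_w=\xi_{4,w}\,c_2$, for every $w$ | 3 |
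| 5 | $h'=\big(e+\sum_wr'_wD_2^w\big)E(\xi_5)$ | 4 |

**The function is unchanged.** Each step is bilinear in the previous registers and the current input, so it is a factor. The original states after inputs 2, 3 and 4 are, respectively,

$$(b_1,b_2),\qquad\Big(c_1+\sum_{w\notin I}r_wC_{21}^w,\ c_2\Big),\qquad e+\sum_wr'_wD_2^w.$$

Hence $h'=hA(\xi_1)B(\xi_2)C(\xi_3)D(\xi_4)E(\xi_5)$.

**The width.** The four intermediate widths are

$$k+nk',\qquad k+\lceil n/2\rceil k'',\qquad k+\lfloor n/2\rfloor k'',\qquad k+nk'.$$

Since $k''\le2k'$, all are at most $k+(n+1)k'$. Under the divisibility assumptions, all equal $(n/3+1)k$.

**The degree.** No nonzero coefficient lowers the level. Coefficients between equal levels are zero or one and do not depend on the target. Every coefficient that depends on the target raises the level.

Use the construction on $\lfloor q/5\rfloor$ disjoint groups, adding levels along the chain. Let each remaining factor raise the level by one. The output then has level $j=q-\lfloor q/5\rfloor$.

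Put the equal-level coefficients in the base point, and give each target-dependent coefficient its own latent coordinate. This is an affine chart with orthonormal rows. Given a target and $0<t\le1$, multiply each coefficient that raises the level by $l$ by $t^l$. Every path from input to output gains the factor $t^j$, so the output is $t^jy$. The latent has norm at most $C_yt$. Take $t=s^{1/j}$. □

### A.5 WEIGHTS ALONG A COMPLEX LINE

We use inner–outer factorization in the following form (Sz.-Nagy & Foias, 1970, Chapter V).

> Let $A$ be a bounded holomorphic matrix function on the unit disc whose boundary values have rank $\varrho\ge1$ almost everywhere. Then $A=\Theta A'$, where both factors are bounded and holomorphic, $\Theta$ has $\varrho$ columns, and $\Theta^*\Theta=I$ almost everywhere on the circle.

**Lemma 3 (Local weights).** Let $\phi$ be an analytic generator of widths $(K_i)$, and let $0<r<1/4$. There are real factors $B_i$ of those widths with the following property. For every real $\|z\|\le r$ there are complex factors $W_i$ and matrices $g_i,g_i'$ such that

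$$\phi(z)=F(W),\qquad\|W_i-g_iB_ig_i'\|\le8\sqrt{K_i}\,r.$$

*Proof.* We may assume $\phi\not\equiv0$. Let $\varrho_i$ be the largest rank of the $i$-th flattening of $\phi$ on the complex ball. A holomorphic minor that vanishes on a real open set vanishes identically. Hence $\varrho_i\le K_i$, and some real $z'$ with $\|z'\|\le r$ attains all the ranks $\varrho_i$ at once. Choose $B$ with $F(B)=\phi(z')$.

Given $z$, write $z-z'=\|z-z'\|e$ with $\|e\|=1$, and put $T(\lambda)=\phi(z'+\lambda e/2)$. This function is holomorphic near the closed unit disc and has norm at most one. Moreover,

$$T(\lambda_*)=\phi(z),\qquad\lambda_*=2\|z-z'\|\le4r<1.$$

Its $i$-th flattening has rank $\varrho_i$ at $0$, and therefore almost everywhere on the circle.

We factor $T$ from left to right. Suppose its $(i-1)$-st flattening has been written as $L_{i-1}(\lambda)A_{i-1}(\lambda)$, with both parts bounded and holomorphic and $L_{i-1}$ an isometry almost everywhere on the circle. For $i=1$ this holds with $L_0=1$.

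Reshape $A_{i-1}$ by moving the $i$-th input index to the rows. Almost everywhere on the circle, the result has the same rank $\varrho_i$ and the same norm as the $i$-th flattening of $T$. Factor it as $\Theta A_i$, and let the $n_i$ row blocks of $\Theta$ be the factor $W_i(\lambda)$. Then $L_i$ is again an isometry almost everywhere on the circle. After $q-1$ steps, take $W_q=A_{q-1}$.

We obtain $T(\lambda)=F(W(\lambda))$ with widths $\varrho_i$. The maximum principle gives $\|W_i(\lambda)\|\le\sqrt{K_i}$. By the Schwarz lemma,

$$\|W_i(\lambda_*)-W_i(0)\|\le2\sqrt{K_i}\,\lambda_*\le8\sqrt{K_i}\,r.$$

Finally, $L_i(W(0))R_i(W(0))$ has rank $\varrho_i$, which is its inner dimension. So the first matrix has a left inverse and the second has a right inverse. Since $F(W(0))=F(B)$, for every $w$ we have

$$L_{i-1}(W(0))\,W_i^w(0)\,R_i(W(0))=L_{i-1}(B)\,B_i^w\,R_i(B).$$

Applying the inverses gives $W_i(0)=g_iB_ig_i'$. Take $W=W(\lambda_*)$. □

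### A.6 PROOF OF THEOREM 3

Fix $\phi$ and $r$, and take $B$ from Lemma 3. Condition (4) says that the parameters $(a,b,v,u)=(m_{i-1},m_i,K_{i-1},K_i)$ are admissible for factor $i$.

By Lemma 2, there is a $\rho\le1/2$, independent of $B$, such that the following event has probability at least $1-\beta$: (7) holds, and no pair $(X_i,B_i)$ has a type I match with these parameters. Work on this event.

For $\|z\|\le r$, take $W,g_i,g_i'$ from Lemma 3. Set

$$t=8r\max_i\sqrt{K_i},\qquad\mu_0=2,\qquad\mu_i=\frac{2Dt}{\rho\,\tau_{i-1}}\,\mu_{i-1},$$

and cut state $i$ at $\mu_i$. We claim that $a_i\ge m_i$ for every $i$.

This holds for $i=0$. Suppose it first fails at $i$. Then $b_i\ge k_i-m_i+1\ge m_i$. Replacing $W_i$ by $g_iB_ig_i'$ in (5) adds an error of at most

$$\frac{\mu_{i-1}}{\tau_{i-1}}\cdot t\cdot\frac D{\mu_i}=\frac\rho2.$$

Put $\pi=\Lambda_{i-1}L_{i-1}g_i$ and $\iota=g_i'J_i$. Keeping $m_{i-1}$ rows and $m_i$ columns gives a type I match, a contradiction.

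In particular $a_q=1$. Lemma 1 therefore gives

$$|\Lambda_qy|=1,\qquad\|\Lambda_q\|_{\rm op}\le1/\tau_q,\qquad|\Lambda_q\phi(z)|\le\mu_q/\tau_q.$$

Take $\eta=\tau_q/2$. If $\|\phi(z)-sy\|\le\eta s$, then $s\le\mu_q/\tau_q+s/2$. Since $\mu_q$ is a constant multiple of $r^q$, this proves (2).

For the standard chain with $K<(n/4-1)k$, the right side of (4) is at most $4(K+k)/k<n$ at interior factors. At the two ends it is at most $K+k+2<nk$. □

### A.7 PROOF OF PROPOSITION 1

Divide the factors into $p=\lfloor q/\ell\rfloor$ consecutive groups, each of length at least $\ell$. Regard each group as one factor whose input is the tensor product of its inputs. Then $\phi$ is an analytic generator of a chain of $p$ factors, each with input size greater than $K^2$.

Apply Lemma 3 to this shorter chain. Each linear map $\omega_i\mapsto B_i(\omega_i)$ has rank at most $K^2$, so it annihilates a real unit vector $\omega_i$. It follows that $\|W_i(\omega_i)\|\le8\sqrt K\,r$. With $\omega=\omega_1\otimes\dots\otimes\omega_p$,

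$$|\langle\phi(z),\omega\rangle|\le(8\sqrt K\,r)^p\qquad(\|z\|\le r).$$

The possible targets span the tensor space. So for each unit tensor $\omega$, the function $\langle F(X),\omega\rangle$ is a nonzero polynomial in $X$. There is consequently an $\eta>0$, uniform in $\omega$, such that $|\langle y,\omega\rangle|\ge2\eta$ with probability at least $1-\beta$. Otherwise compactness of the unit sphere and Fatou's lemma would give a nonzero polynomial that vanishes with positive probability.

On this event, $\|\phi(z)-sy\|\le\eta s$ implies $\eta s\le(8\sqrt K\,r)^p$. This is the growth bound.

For the upper bound, merge consecutive groups of at most $2m+1$ factors, and generate every entry of each merged tensor from a zero base point. At any cut inside a group, one side contains at most $m$ factors, so the flattening has rank at most $n^mk$. The generator is homogeneous of degree $\lceil q/(2m+1)\rceil$ and reaches every target. □

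### A.8 PROOF OF COROLLARY 2

Use the growth bound with failure probability $\beta/2$ and radius $r=(s/(2C))^{1/p}$. This radius is below $1/4$ for small $s$. With probability at least $1-\beta$, every successful latent has $\|z\|>r$, and also $\|y\|\le D$. Part (a) follows from the triangle inequality.

For part (b), let $\mathcal L(z)=\frac12\|\phi(z)-sy\|^2$. If gradient flow succeeds at time $T$, the Cauchy–Schwarz inequality gives

$$r^2\le\|z(T)\|^2\le T\int_0^T\|\dot z\|^2\,dt\le T\,\mathcal L(0)\le\tfrac12T(1+D)^2s^2.$$

Hence $T\ge cs^{2/p-2}$. □
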